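# Decomposition Trees of Simultaneously Near-Optimal Height, Width and Size, with an Application to Streaming Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decomposition (elimination) tree of a graph has four classical costs: its height, its width, its size (the number of nonzeros in the Cholesky factor) and its work (the operation count). We prove that for every connected graph and every $\varepsilon\in(0,1]$ there exists one tree whose height is within a factor $1+\varepsilon$ of the minimum and whose size, work and width are within factors $\mathcal O(\varepsilon^{-1/2})$, $\mathcal O(\varepsilon^{-2/3})$ and $\mathcal O(\varepsilon^{-1})$ of their separate minima. All three exponents are optimal. Thus Gilbert's conjecture on height and fill, which is false as stated, holds with any fixed relative slack in the height. We also give a polynomial-time algorithm that merges given trees into one that is within a constant factor of each of them in each cost. As an application, on every connected graph of bounded treewidth, the arithmetic cost per action of exact streaming prediction, for positive binary pairwise Markov random fields with real-valued evidence, is of the order of the tree-depth.

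## 1 Introduction

We study the recursive decompositions that drive exact inference in a Markov random field (MRF) on a connected graph $G$ with $n$ vertices. A decomposition tree is built by choosing a vertex, deleting it, and recursing on the remaining components. The *front* of a vertex consists of the vertex together with the neighbours of the component from which it was chosen. In a streaming setting, each prediction or update follows one root path of the tree and handles one table for each front on that path. So the tree should be shallow and its fronts should be small.

These two aims conflict. When $G$ is a tree, Herbster, Pasteris and Vitale [1, Lemma 3] resolve the conflict: at the price of doubling the minimum height, every component can be made to have at most two boundary vertices. We ask whether such a statement holds for all graphs, and for all the usual ways of measuring the fronts.

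The same trees describe sparse Gaussian elimination. There the height is the number of parallel stages, and the largest front size is the *width*. The sum of the front sizes, which we call the *size*, is the number of nonzeros in the Cholesky factor, original entries included. The sum of their squares, the *work*, is the operation count up to a constant.

Our main result (Theorems 3 and 4) is that a single tree is nearly optimal for all four costs, with the following sharp trade-off.

| Cost | height | size | work | width |
|---|---|---|---|---|
| Ratio to its own minimum | $1+\varepsilon$ | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-2/3})$ | $\Theta(\varepsilon^{-1})$ |

The upper bounds hold together on every graph, and each is attained on some graphs. The same tree is within $\mathcal O(\varepsilon^{-2})$ of optimal in every symmetric norm of the front sizes.

This is an existence result, as the individual minima are NP-hard to compute. Its algorithmic counterpart (Theorem 5) merges any given trees in polynomial time, so algorithms for the separate costs can be combined with only a constant loss. In Section 3 we extend the streaming bound of [1] to all graphs. We also show that, for deterministic arithmetic algorithms with real-valued evidence, the bound has the optimal order on every graph of bounded treewidth.

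**Related work.** Gilbert conjectured (see [2, 3]) that minimum height can always be attained with size within a constant factor of the minimum, and Aspvall [2] refuted this. For chordal graphs, Bornstein, Maggs, Miller and Ravi [3] compute an ordering with constant-factor size and work and with height $\mathcal O(\log^3 n)$ times the minimum. We reduce that factor to $\mathcal O(\log n)$ in polynomial time, and to $1+\varepsilon$ existentially on all graphs. Nested dissection gives simultaneous polylogarithmic factors [4, 5], with a dependence on the maximum degree for size and work. No two of size, work and width can always be minimised exactly together [6, 7]. A constant-factor trade-off for the interval-graph analogues of width and size is proved in [7]. When $G$ is a tree, the $(1+\varepsilon,\mathcal O(1/\varepsilon))$ bound for height and width is due to Berendsohn and Kozma [8]. We know of no earlier simultaneous constant-factor bound for height and size on general graphs.

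Our proofs use the boundary-splitting idea of Robertson and Seymour [9] and a weighted form of the chordal separator argument of [10]. Streaming inference in time logarithmic in $n$ and exponential in the treewidth is known [11]. Our streaming lower bound adapts the information transfer method of [12].

## 2 Decomposing a graph

After stating the results in Section 2.2, we describe in Section 2.3 a *monitor*, which watches a tree being built and asks for certain vertices to be chosen. Granting its requests only occasionally keeps the fronts small, whatever the other choices are (Section 2.4). We spend the other choices on the height (Section 2.5), and then show that the resulting bounds are sharp (Section 2.6).

### 2.1 Preliminaries

Let $G=(V,E)$ be connected. For $C\subseteq V$, let $N(C)$ be the set of vertices outside $C$ that have a neighbour in $C$. In a rooted tree each vertex is its own ancestor and descendant, and the root has depth $1$. Given nonnegative weights on the vertices of a tree $F$, there is a *centroid*: a vertex $u$ such that each component of $F-u$ has at most half of the total weight. A centroid *for a set* $W$ is one for the indicator weights of $W$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. All constants hidden by $\mathcal O$ and $\Omega$ are absolute.

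**Definition 1.** A **decomposition tree** $D$ of $G$ consists of a root $r\in V$ whose subtrees are decomposition trees of the components of $G-r$. Let $S_D(v)$ be the set of descendants of $v$, which is the component from which $v$ was chosen. The **front** of $v$ is $B_D(v)=\{v\}\cup N(S_D(v))$, and $f_D(v)=|B_D(v)|$. We set
$$\operatorname{width}(D)=\max_v f_D(v),\qquad \operatorname{size}(D)=\sum_v f_D(v),\qquad \operatorname{work}(D)=\sum_v f_D(v)^2 .$$

The minimum height is the tree-depth $\operatorname{td}(G)$, and the minimum width is $\operatorname{tw}(G)+1$, where $\operatorname{tw}$ denotes treewidth [5]. For $X\subseteq V$ we write $\operatorname{td}(X)$ for the largest tree-depth of a component of $G[X]$. This is monotone in $X$, and deleting a vertex lowers it by at most one. For a tree $T$, the decomposition potential $\chi^*(T)$ of [1] is within one of $\operatorname{td}(T)$.

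**Lemma 2.** *Let $F$ be a decomposition tree and let $u\in V$.*

1. *Every connected set $C$ has a member $\operatorname{top}_F(C)$ that is an ancestor of all of $C$. In particular, of two adjacent vertices one is an ancestor of the other, and $B_F(u)$ consists of ancestors of $u$.*
2. *If $X\subseteq B_F(u)$, then the $i$-th highest member $x$ of $X$ has $f_F(x)\ge i$.*
3. *A connected set $C$ disjoint from $B_F(u)$ lies in one component $K$ of $F-u$, and $N(C)\subseteq K\cup B_F(\operatorname{top}_F(C))$.*

*Proof.* (1) A connected set stays within one component until one of its vertices is chosen.

(2) The members of $X$ above $x$ are adjacent to $S_F(u)\subseteq S_F(x)$, so they lie in $B_F(x)$.

(3) Since $C$ avoids $N(S_F(u))$, it lies either inside or outside $S_F(u)$. If it lies outside, it has no neighbour in $S_F(u)$, and we take $K=V\setminus S_F(u)$. If it lies inside, then $t=\operatorname{top}_F(C)$ is a proper descendant of $u$, and $C\cup N(C)\subseteq S_F(t)\cup B_F(t)$. □

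### 2.2 The simultaneous bounds

**Theorem 3.** *For every connected graph $G$ and every $\varepsilon\in(0,1]$ there is a decomposition tree $D$ of height at most $(1+\varepsilon)\operatorname{td}(G)$ such that, for every decomposition tree $F$ of $G$,*
$$\operatorname{size}(D)\le\mathcal O(\varepsilon^{-1/2})\operatorname{size}(F),\qquad \operatorname{work}(D)\le\mathcal O(\varepsilon^{-2/3})\operatorname{work}(F), \tag{1}$$
*and, for every symmetric norm $\|\cdot\|$,*
$$\operatorname{width}(D)\le\mathcal O(\varepsilon^{-1})\operatorname{width}(F),\qquad \|f_D\|\le\mathcal O(\varepsilon^{-2})\|f_F\| . \tag{2}$$

**Theorem 4.** *Let $\varepsilon\in(0,1]$. For each of size, work and width there are arbitrarily large graphs $G$ on which every decomposition tree of height at most $(1+\varepsilon)\operatorname{td}(G)$ has, respectively, $\Omega(\varepsilon^{-1/2})$, $\Omega(\varepsilon^{-2/3})$ and $\Omega(\varepsilon^{-1})$ times the minimum cost.*

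**Theorem 5.** *Given $\varepsilon\in(0,1]$, a decomposition tree $H$ of $G$ and a nonempty list $\mathcal F$ of decomposition trees of $G$, one can compute in polynomial time a decomposition tree $D$ that satisfies (2) for every $F\in\mathcal F$ and has $\operatorname{depth}_D(v)\le(1+\varepsilon)\operatorname{depth}_H(v)$ for every vertex $v$.*

### 2.3 Requests and phases

Fix a nonempty family $\mathcal F$ of decomposition trees. In Sections 2.3–2.5, $k$ and $k'$ range over $1,2,4,\dots$. For $x>0$ define the nonincreasing function
$$\nu(x)=\min_{F\in\mathcal F}|\{v: f_F(v)\ge x\}| ,$$
and let $F_k\in\mathcal F$ attain $\nu(k)$. A vertex $v$ is *$k$-wide* if $f_{F_k}(v)\ge k$. Every vertex is $1$-wide.

We build $D$ from the top down, handling the pending components in any order. A **monitor** with parameter $\Lambda\ge8$ attaches a *request*, a subset of $C$, to each component $C$ when it appears. The rule is given in Figure 1. The monitor keeps for each $k$ a global set $U_k$ of *pivots*, initially empty. A pivot $u\in U_k$ is *balanced for* $W$ if each component of $F_k-u$ contains at most $3|W|/4$ members of $W$.

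```
Request(C):
  if C meets the request of the component it came from
      return that intersection                  // the phase continues
  W ← N(C)                                      // a new phase opens
  k ← largest power of two with Λk ≤ |W|, or 1 if |W| < Λ
  if C contains a k-wide vertex v
      return {v}                                // paid phase
  if no pivot in U_k is balanced for W
      add to U_k a centroid of F_k for W
  u ← a pivot in U_k that is balanced for W
  return C ∩ B_{F_k}(u)                         // cutting phase
```
*Figure 1: The monitor.*

A phase opened at $C$ has a *boundary* $W$, a *scale* $k$ and an initial request $Q$. We always have $|W|<2\Lambda k$. In a cutting phase, $k\ge2$ and $|W|\ge\Lambda k$.

**Lemma 6.** *Every phase has $1\le|Q|\le k$. In a cutting phase, every connected $C'\subseteq C\setminus Q$ satisfies $|N(C')\cap W|\le 3|W|/4+k$.*

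*Proof.* Only cutting phases need an argument. There $C$ has no $k$-wide vertex, so Lemma 2(2) gives $|Q|<k$, and Lemma 2(3) gives the inequality. If $Q$ were empty, taking $C'=C$ would give $|W|\le4k$, contrary to $|W|\ge8k$. □

Thus every request is nonempty. A vertex $v$ *belongs to* the phase that supplied the request of $S_D(v)$. The vertices of a phase are exactly those on the paths of $D$ from its first vertex down to the members of $Q$. So the phases partition $D$ into subtrees and themselves form a rooted tree, and their sets $Q$ are disjoint.

The front of a vertex in a phase lies in $W$ together with the ancestors of that vertex in the phase. Likewise, the boundary of a child phase lies in $W$ together with the vertices of the phase.

We say that $v$ *serves* the monitor if $v$ lies in the request of $S_D(v)$.

**Lemma 7.** *Let $Z\subseteq V$ be closed under taking descendants in $D$. Suppose that every downward path of $M$ vertices in $Z$ contains a serving vertex. Then each phase has at most $M|Q|$ vertices in $Z$.*

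*Proof.* From a vertex of the phase in $Z$, walk down towards a member of $Q$. The walk stays in the phase. Within $M$ vertices it either ends or meets a serving vertex, and in both cases it has met $Q$. Each member of $Q$ has at most $M$ ancestors that close to it. □

Let $q_k$ be the sum of $|Q|$ over the phases of scale $k$. Many components can share almost the same boundary, so we cannot charge each cutting phase separately to its boundary. Reusing pivots is what overcomes this.

**Lemma 8.** *Suppose that $R\subseteq V$ satisfies $|W\setminus R|\le|W|/8$ for the boundary $W$ of every cutting phase of scale $k$. Then*
$$q_k\le\nu(k)+32|R|/\Lambda .$$

*Proof.* Paid phases request distinct $k$-wide vertices, so they contribute at most $\nu(k)$. The cutting phases that use a pivot $u$ request disjoint sets of vertices of $B_{F_k}(u)$ that are not $k$-wide. By Lemma 2(2) there are fewer than $k$ such vertices. It therefore suffices to show that $|U_k|\le32|R|/(\Lambda k)$ at the end of the construction.

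In $F_k$, repeatedly mark a deepest vertex whose remaining subtree contains at least $\Lambda k/8$ members of $R$, and discard that subtree. Then close the marked set under lowest common ancestors, which at most doubles it. This gives at most $16|R|/(\Lambda k)$ marks. Call the components of $F_k$ minus the marks *regions*. Each region has fewer than $\Lambda k/8$ members of $R$, and is adjacent to at most one mark above it and one below it. The number of regions adjacent to two marks is at most the number of marks.

Let $W$ be the boundary of a cutting phase of scale $k$. Each region $\Gamma$ contains fewer than $|W|/4$ members of $W$. If a centroid $u$ for $W$ lies in $\Gamma$, then $\Gamma$ is adjacent to two marks and $u$ is on the path between them. Otherwise one component of $F_k-u$ would contain all of $V\setminus\Gamma$, and hence more than half of $W$.

Suppose that two pivots $u,u'$ lie in $\Gamma$, and that $u'$ was added later, as a centroid for $W$. Both separate the two components of $F_k-\Gamma$. Since $u'$ is a centroid, each of these two components holds at most $|W|/2$ members of $W$. So each component of $F_k-u$ holds at most $|W|/2+|W|/4$ members. Thus $u$ was balanced for $W$, and $u'$ would not have been added.

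Hence the number of pivots is at most twice the number of marks. □

### 2.4 Computing a merged decomposition

**Lemma 9.** *Let $\Lambda=128M$, and suppose that every downward path of $M$ vertices in $D$ contains a serving vertex. Then for every $F\in\mathcal F$ and every symmetric norm,*
$$\operatorname{width}(D)\le\mathcal O(M)\operatorname{width}(F),\qquad\|f_D\|\le\mathcal O(M^2)\|f_F\| .$$

*Proof.* By Lemma 7 a phase has at most $M|Q|$ vertices. So every vertex in a phase of scale $k$ has
$$f_D(v)\le2\Lambda k+Mk\le3\Lambda k. \tag{3}$$
If a phase has boundary size $b$, then the boundary size $b'$ of any child phase satisfies
$$b'\le b+M\quad\text{(paid)},\qquad b'\le\tfrac34b+k+Mk\le\tfrac78b\quad\text{(cutting)}. \tag{4}$$
Let $n_k$ be the number of vertices in phases of scale $k$. We claim that
$$n_k\le\frac14\sum_{k'\ge k}n_{k'}+3M\nu(k/2). \tag{5}$$
For $k=1$ this holds because $\nu(1/2)=n$.

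Let $k\ge2$ and $\theta=\Lambda k$. Call a phase *high* if its boundary has size at least $\theta$, that is, if its scale is at least $k$. Call it *climbing* if it is paid and its boundary size lies in $[\theta/2,\theta)$. Climbing phases have scale $k/2$, so together they contain at most $M\nu(k/2)$ vertices.

In the tree of phases, take a maximal connected cluster of high and climbing phases that contains a high phase. Let $W_0$ be the boundary of its top phase. That phase has a parent, since the very first phase has empty boundary. The parent either has boundary size less than $\theta/2$, or is cutting and has boundary size less than $\theta$. By (4), $|W_0|\le7\theta/8$.

The climbing phases on the way from the top of the cluster to a first high phase therefore contain at least $\theta/8$ vertices. So $|W_0|$ is at most seven times the number of vertices in the cluster's climbing phases. Every boundary in the cluster lies in $W_0$ together with the vertices of the cluster. Summing over clusters, the union $R$ of the boundaries of all high phases satisfies
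$$|R|\le\sum_{k'\ge k}n_{k'}+8M\nu(k/2).$$
Lemmas 7 and 8 give $n_k\le Mq_k\le M\nu(k)+|R|/4$, which proves (5).

Now let $t$ be a power of two. Multiply (5) by $k$, sum over $k\ge t$, and use $\sum_{k\le k'}k\le2k'$. After rearranging, we obtain for every $F\in\mathcal F$
$$\sum_{k\ge t}k\,n_k\le6M\sum_{k\ge t}k\,\nu(k/2)\le24M\sum_{v:\,f_F(v)\ge t/2}f_F(v). \tag{6}$$
If $t>2\operatorname{width}(F)$, the right side is zero. So every scale is at most $2\operatorname{width}(F)$, and (3) gives the bound on the width.

Next let $\sigma$ be the sum of the $j$ largest entries of $f_F$, and let $t$ be the least power of two exceeding $2\sigma/j$. All entries of size at least $t/2$ are among those $j$, so the last sum in (6) is at most $\sigma$. By (3) and (6), the $j$ largest entries of $f_D$ sum to at most
$$3\Lambda\,(jt/2+24M\sigma)\le3\Lambda(2+24M)\,\sigma .$$
The Fan dominance principle [13] states that if $x,y\ge0$ and, for every $j$, the $j$ largest entries of $x$ sum to at most those of $y$, then $\|x\|\le\|y\|$ in every symmetric norm. This gives the second bound. □

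*Proof of Theorem 5.* Put $M=\lceil1/\varepsilon\rceil+1$ and run a monitor with $\Lambda=128M$. At depths divisible by $M$, choose a requested vertex. At all other depths, choose $\operatorname{top}_H(C)$ from the current component $C$. Each of the $n$ steps takes polynomial time, and Lemma 9 gives (2).

If $v$ has depth $d$ in $D$, then $d-\lfloor d/M\rfloor$ vertices on its root path were chosen by the second rule. They are distinct ancestors of $v$ in $H$. Hence $d(1-1/M)\le\operatorname{depth}_H(v)$. □

**Corollary 10.** *For a connected chordal graph, one can compute in polynomial time a decomposition tree of height $\mathcal O(\log n)\operatorname{td}(G)$ whose width, size and work are within constant factors of their minima.*

*Proof.* A perfect elimination ordering gives a tree $F$ whose fronts are cliques of $G$. It creates no fill, and so it minimises width, size and work. Build $H$ by repeatedly deleting $C\cap B_F(u)$ from the current component $C$, where $u$ is a centroid of $F$ for $C$. By Lemma 2(3), $H$ has height at most $(1+\log_2n)\operatorname{width}(F)\le(1+\log_2n)\operatorname{td}(G)$. Apply Theorem 5 with $\varepsilon=1$. □

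### 2.5 Decompositions of nearly minimum height

The sharp exponents need one more fact: a component of large tree-depth is expensive in every decomposition. Write $\tau(v)=\operatorname{td}(S_D(v))$. Call $v$ *reducing* if $\operatorname{td}(S_D(v)\setminus\{v\})=\tau(v)-1$. Every component offers a reducing choice, namely the root of one of its minimum-height trees.

Suppose that every downward path of four vertices in $D$ contains a reducing vertex. Then an ancestor $u$ of $v$ at distance $d$ satisfies
$$\tau(u)\ge\tau(v)+\lfloor d/4\rfloor\ge(d+1)/4. \tag{7}$$

**Lemma 11.** *If (7) holds, then $\sum_v\tau(v)^p\le\mathcal O(1)\sum_vf_F(v)^p$ for $p\in\{1,2\}$ and every decomposition tree $F$.*

*Proof.* Write $f=f_F$ and $\omega(X)=\sum_{v\in X}f(v)^3$. We first show by induction on $\omega=\omega(X)$ that $\operatorname{td}(X)\le9\,\omega^{1/4}$. Let $u$ be a centroid of $F$ for the weights $f^3$ restricted to $X$. By Lemma 2(2), $|X\cap B_F(u)|^4/4\le\omega$. By Lemma 2(3), each component of $G[X\setminus B_F(u)]$ has weight at most $\omega/2$. Hence
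$$\operatorname{td}(X)\le(4\omega)^{1/4}+9(\omega/2)^{1/4}\le9\,\omega^{1/4}.$$
It follows that
$$\operatorname{td}(X)\ge t\quad\Longrightarrow\quad\sum_{v\in X}\min\{f(v),t\}^3=\Omega(t^4). \tag{8}$$
Indeed, this is immediate if at least $t/2$ members of $X$ have $f>t$. Otherwise delete those members and apply the previous bound to the rest, which has tree-depth at least $t/2$.

For a power of two $t$, let $A_t=\{v:t\le\tau(v)<2t\}$. By (7), a root path contains at most $4t$ members of $A_t$. The members of $A_t$ with no proper descendant in $A_t$ have disjoint sets $S_D(v)$, and (8) applies to each of these sets. So $|A_t|\le\mathcal O(t^{-3})\sum_v\min\{f(v),t\}^3$. Therefore
$$\sum_v\tau(v)^p\le\mathcal O(1)\sum_v\sum_{t=1,2,4,\dots}t^{p-3}\min\{f(v),t\}^3\le\mathcal O(1)\sum_vf(v)^p ,$$
since the inner terms decrease geometrically on both sides of $t=f(v)$. □

*Proof of Theorem 3.* Let $h=\operatorname{td}(G)$, and let $\mathcal F$ contain all decomposition trees of $G$. Put
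$$t_1=\varepsilon^{1/2}h,\qquad t_2=\varepsilon^{1/3}h,\qquad t_\infty=h,$$
and for $p\in\{1,2,\infty\}$ put
$$m_p=\lceil3t_p/(\varepsilon h)\rceil\ge3,\qquad Z_p=\{v:\tau(v)\le t_p\}.$$
Each $Z_p$ is closed under taking descendants, and $Z_\infty=V$.

**Construction.** Run two monitors, each with its own phases and pivots. The first has $\Lambda=8$ and the second has $\Lambda=128\cdot4m_\infty$. An *ordinary* step chooses a reducing vertex. Along each root path, and for each $p$, count the ordinary steps made in $Z_p$. Whenever an ordinary step raises this count to a multiple of $m_p$, make one *service step of type $p$* on each branch below it before the next ordinary step. Service steps of types $1$ and $2$ choose a vertex requested by the first monitor. Those of type $\infty$ choose a vertex requested by the second.

At most three service steps occur in a row, so (7) holds. A downward path in $Z_p$ with no service step of type $p$ has at most $m_p$ ordinary steps. It therefore has at most $m_p+2(m_p+1)<4m_p$ vertices. In particular, Lemma 9 applies to the second monitor with $M=4m_\infty$, and this proves (2).

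**Height.** The ordinary steps on a root path have distinct values of $\tau$. So there are at most $h$ of them, and at most $t_p$ of them lie in $Z_p$. The path has at most $\sum_pt_p/m_p\le\varepsilon h$ service steps. Hence the height is at most $(1+\varepsilon)h$.

**Size and work.** Fix $p\in\{1,2\}$ and a tree $F$, and let $\Phi=\sum_vf_F(v)^p$. A vertex outside $Z_p$ has $f_D(v)\le2h\le2(h/t_p)\tau(v)$. By Lemma 11,
$$\sum_{v\notin Z_p}f_D(v)^p\le\mathcal O\big(\varepsilon^{-p/(p+1)}\big)\,\Phi. \tag{9}$$

For the vertices in $Z_p$ we use the phases of the first monitor. Consider a phase of scale $k$ whose longest downward path has $\ell$ vertices. Its fronts have size at most $16k+\ell$, and by Lemma 7 it has at most $4m_p|Q|$ vertices in $Z_p$. Since $|Q|\le k$, these vertices contribute at most
$$4m_p|Q|(16k+\ell)^p\le\mathcal O(m_p)\big(|Q|k^p+\ell^{p+1}\big).$$
By (7), the sum of $\tau^p$ along that longest path is $\Omega(\ell^{p+1})$. Summing over the phases and using Lemma 11 gives
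$$\sum_{v\in Z_p}f_D(v)^p\le\mathcal O(m_p)\Big(\sum_kq_kk^p+\Phi\Big). \tag{10}$$

The boundary $W$ of a cutting phase of scale $k$ consists of at least $8k$ ancestors of its first vertex. By (7), all but the lowest $k$ of them lie in $R_k=\{v:\tau(v)\ge k/4\}$. Lemma 8 therefore gives $q_k\le\nu(k)+4|R_k|$. Summing geometric series,
$$\sum_kq_kk^p\le2\Phi+\mathcal O(1)\sum_v\tau(v)^p=\mathcal O(\Phi).$$
Since $m_p=\mathcal O(\varepsilon^{-p/(p+1)})$, inequalities (9) and (10) prove (1). □

### 2.6 Matching examples

*Proof of Theorem 4.* We may assume that $\varepsilon\le1/4$.

**Size and work.** Let $p\in\{1,2\}$. Take any integer $a\ge1/\varepsilon$, and put $q=\lfloor3\varepsilon a\rfloor+1\le4\varepsilon a$ and $t=\lceil\varepsilon^{1/(p+1)}a\rceil\le a$. The graph consists of a set $A$ of $a$ vertices and $8a$ disjoint branches. Each branch consists of sets $X,Y,Z$ of sizes $q,t,q$. The edges are those that make $A\cup X$, $X\cup Y$ and $Y\cup Z$ cliques, for every branch.

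Choosing $A$ first, and then $X,Y,Z$ in this order in each branch, gives a tree $F$ with
$$\sum_vf_F(v)^p\le a^{p+1}+8a\big(q(2a)^p+(t+q)^{p+1}\big)=\mathcal O(\varepsilon a^{p+2}).$$
Choosing $A$ first, and then $Y$ in each branch, shows that $\operatorname{td}(G)\le a+t+q\le3a$. So a tree $D$ of the permitted height has height less than $a+t+2q\le4a$.

The clique $A$ lies on the root path of its lowest vertex in $D$. At least $4a$ branches avoid this path. Each of them is connected and adjacent to that lowest vertex, so it lies below all of $A$.

In such a branch, consider the root path of the lowest vertex of the clique $Y\cup Z$. It contains $A\cup Y\cup Z$, so it omits some $x\in X$. As $x$ is adjacent to all of $Y$, it is a descendant of every $y\in Y$. Hence $A\subseteq B_D(y)$ for every $y\in Y$, and
$$\sum_vf_D(v)^p\ge4a\cdot t\cdot a^p\ge4\varepsilon^{1/(p+1)}a^{p+2}.$$
The ratio is $\Omega(\varepsilon^{-p/(p+1)})$.

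**Width.** Take any integer $s\ge2$, and put $r=\lfloor s/(2\varepsilon)\rfloor$. Start with a clique $K$ of size $s$ and vertices $x_1,\dots,x_r$, each adjacent to all of $K$. For each $i$, add $r+2s$ disjoint paths of tree-depth $r+s-i$ and join all their vertices to $x_i$.

Choosing $K$, then each $x_i$, and then each path from one end gives width $s+1$. Choosing $x_1,\dots,x_r$ first shows that $\operatorname{td}(G)\le r+s$. So a tree $D$ of the permitted height has height less than $r+2s$.

One of the paths attached to $x_i$ avoids the root path of $x_i$ in $D$, and so lies below $x_i$. This forces $\operatorname{depth}_D(x_i)<i+s$. Let $c$ be the lowest vertex of $K$. If $x_i$ were the first of $x_1,\dots,x_r$ not above $c$, it would lie below $K$ and below $x_1,\dots,x_{i-1}$, at depth at least $i+s$. Hence every $x_i$ is above $c$, and $f_D(c)\ge r+s\ge(s+1)/(3\varepsilon)$. □

These results also measure the failure of Gilbert's original conjecture. Theorem 3 with $\varepsilon=1/(\operatorname{td}(G)+1)$ gives a tree of exactly minimum height whose size is $\mathcal O(\sqrt{\operatorname{td}(G)})$ times the minimum. The first example, with $p=1$ and $a=\lceil1/\varepsilon\rceil$, shows that this factor is best possible.

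## 3 Streaming prediction and update on an arbitrary graph

### 3.1 Probabilistic preliminaries

We consider labelings $y\in\{-1,1\}^V$ with
$$P(y)\propto\prod_{v\in V}\psi_v(y_v)\prod_{uv\in E}\psi_{uv}(y_u,y_v),$$
where all potentials are strictly positive. There are two actions. A *prediction* returns the exact marginal at a given vertex. An *update* replaces one vertex potential $\psi_v$. Inserting or deleting a noisy label in the two-level model of [1] is a special case of an update.

### 3.2 The prediction and update algorithm

**Theorem 12.** *After preprocessing, each action can be performed with $2^{\mathcal O(\operatorname{tw}(G)+1)}\operatorname{td}(G)$ arithmetic operations.*

*Proof.* Take $D$ from Theorem 3 with $\varepsilon=1$. Finding $D$ is part of the preprocessing. We cache sum-product tables as in [1].

Let $\phi_v$ be the product of $\psi_v$ and the potentials of the edges from $v$ to its ancestors. From the leaves upwards, store
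$$\gamma_v=\prod_{c\text{ a child of }v}\alpha_c,\qquad\alpha_v=\sum_{y_v}\phi_v\gamma_v .$$
The tables $\phi_v$ and $\gamma_v$ are indexed by labelings of $B_D(v)$, and $\alpha_v$ by labelings of $N(S_D(v))$. By induction, $\alpha_v$ is the sum, over labelings of $S_D(v)$, of the product of all potentials that involve $S_D(v)$.

**Update.** Recompute $\phi_v$ and $\alpha_v$. Then move up the root path. At each vertex, multiply $\gamma$ by the ratio of the child's new table $\alpha$ to its old one, and recompute $\alpha$.

**Prediction.** By the Markov property, $\phi_c\gamma_c/\alpha_c$ is the conditional law of $y_c$ given the labels of $N(S_D(c))$. This set lies in the front of the parent of $c$. So the joint law on the parent's front yields the joint law on the front of $c$. Descend in this way from the root to the queried vertex.

Each action visits at most $2\operatorname{td}(G)$ fronts, each of size $\mathcal O(\operatorname{tw}(G)+1)$. □

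### 3.3 A lower bound for every graph

An *arithmetic algorithm* is deterministic, stores real numbers in cells, and uses $+,-,\times,\div$ and comparisons. Its control flow and addresses depend on the real inputs only through the outcomes of comparisons. Registers count as cells, and preprocessing is free. Updates may supply arbitrary positive real potentials.

**Theorem 13.** *On every connected graph $G$ there is an MRF for which every arithmetic algorithm needs, on some stream, an average of $\Omega\big(\operatorname{td}(G)/(\operatorname{tw}(G)+1)\big)$ steps per action.*

*Proof.* Czerwiński, Nadara and Pilipczuk [14] prove that, for an absolute constant $c$ and all positive integers $a,b$, a graph of tree-depth at least $cab$ has treewidth at least $a$ or contains a tree of tree-depth at least $b$ as a subgraph. So $G$ contains a tree $T$ of tree-depth $d+1=\Omega(\operatorname{td}(G)/(\operatorname{tw}(G)+1))$. Every action takes at least one step, so we may assume that $d\ge1$.

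A tree of tree-depth at least $j+1\ge2$ has an edge both of whose sides have tree-depth at least $j$ (compare [15]). Otherwise, direct each edge away from a side of tree-depth less than $j$. Deleting a sink then shows that the tree-depth is at most $j$. Splitting repeatedly gives subtrees $T_s$, indexed by binary strings of length at most $d$, such that $T_{s0}$ and $T_{s1}$ partition the vertices of $T_s$. Pick a vertex $v_s\in T_s$ for each $s$ of length $d$.

Give each edge $e$ of $T$ the potential $w_e>0$ on agreeing labels and $1$ on disagreeing labels. All other potentials are initially $1$. For $i=0,\dots,2^d-1$, let $s$ be the $d$ binary digits of $i$, least significant first. Trial $i$ predicts at $v_s$ and then sets $\psi_{v_s}(1)=\lambda_i$.

Consider a dyadic block of $2^{j+1}$ trials, with first half $I$ and second half $I'$. Each half visits every $T_s$ with $|s|=j$ exactly once. The Jacobian determinant of the predictions in $I'$ with respect to $(\lambda_i)_{i\in I}$ is a rational function of $(w,\lambda)$. It is not identically zero. To see this, take $\lambda=1$, and take $w_e=2$ inside these subtrees and $w_e=1$ between them. The Jacobian is then diagonal, with positive covariances on its diagonal. Fix $w$ so that none of these finitely many determinants vanishes identically in $\lambda$.

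The algorithm has countably many execution paths on this stream, and each is followed on a semialgebraic set of values of $\lambda$. So there is a nonempty open set on which the execution path is constant and all the determinants are nonzero.

On this set, fix the $\lambda_i$ with $i\notin I$. The predictions in $I'$ are then rational functions of the values that are read during $I'$ and were last written during $I$. By the chain rule there are at least $2^j$ such reads. A read is counted in this way only for the smallest dyadic block that contains both it and the corresponding write. The $2^{d+1}$ actions therefore make at least
$$\sum_{j=0}^{d-1}2^{d-j-1}\,2^j=d\,2^{d-1}$$
reads. □

Together, Theorems 12 and 13 show that in this model the optimal cost per action, for the worst MRF on $G$, is of order $\operatorname{td}(G)$ on every connected graph of bounded treewidth. In particular, the $\mathcal O(\chi^*(T))$ bound of [1] has the optimal order on each individual tree when the evidence is real-valued.
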